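# A Dichotomy for Symmetry Detection Graphs in Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Benders decomposition, the symmetries of a cut oracle can be passed to a solver as a symmetry detection graph. Such graphs have been designed for several applications, but it is not known which symmetry groups admit a small one.

We settle this question for models with boundedly many variable families, each having boundedly many subscripts that range over sets of interchangeable objects. For every symmetry group of such a model, we determine the size of the smallest graph up to a polynomial. With one set of $n$ objects, the size is either polynomial or $2^{\Theta(n)}$. It is polynomial exactly when membership in the group can be checked on a bounded number of objects at a time, and this condition can be tested in polynomial time. The same criterion decides whether a compact mixed-integer formulation can be made symmetric. The main tool is a local-to-global theorem for arbitrary permutation groups with a large alternating or symmetric quotient.

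## 1 Introduction

We study Benders decomposition (BD) of mixed-integer programs (MIP)

$$\min\{c^\top x+d^\top y : Ax\le b,\ Cx+Dy\le f\},$$

where some variables are integral. BD [5] keeps $x$ in a master problem and replaces $y$ by cuts, which an oracle supplies on demand. The solver never sees all cuts and thus cannot read off their symmetries.

Hojny and Roy [11], building on [10, 15], overcome this by attaching a *symmetry detection graph* (SDG) to each oracle. This is a colored graph whose automorphisms act on the master variables as symmetries. It may contain arbitrary auxiliary nodes and can be far smaller than the family of cuts. For instance, they give an SDG of quadratic size for a traveling salesperson subproblem. Their graphs come from a given formulation or are designed for one application. The scope of the method therefore depends on two questions: **(Q1)** *Which symmetry groups can be detected by a graph of polynomial size?* **(Q2)** *How large must the graph be for the other groups?*

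We answer both for models with variables such as $x_{ij}$ or $y_{ijk}$, whose subscripts range over identical machines, jobs, or bins. A symmetry may also permute variables that have the same subscripts, and we make no assumption on how it does so. For each such group $\Gamma$ we compute a number $\rho$, which is zero or the size of one of the index sets. With $n$ indices in total, the smallest graph for $\Gamma$ has between $2^{\rho/4}$ and $n^{O(1)}2^{O(\rho)}$ nodes (Theorem 5). The reason is that every graph of subexponential size that detects $\Gamma$ also detects an explicit *closure* of $\Gamma$ (Theorem 4).

The closest earlier lower bound is due to Liebeck [13]: a graph whose automorphism group is isomorphic to an alternating group has exponential size. This does not apply to SDGs, which may have many automorphisms that fix all variables. Jaffke, de Oliveira Oliveira, and Tiwary [12] study the size measure used here and note that a superpolynomial bound is open even for the alternating group. For symmetric linear programs [17], automorphisms that fix the original variables can be removed by averaging [2]. Graphs and integer variables do not allow averaging. One cannot simply pass to a complement either, since alternating groups have nonsplit extensions of quadratic degree [9].

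Our local-to-global theorem is a nonabelian analogue of the linear bounds of Church and Ellenberg [6] for FI-modules. We borrow their use of difference operators at disjoint positions selected by a ballot condition. Treating a group layer by layer along an enumeration of index sets goes back to Ahlbrandt and Ziegler [1]. Their argument concerns a fixed infinite structure, whereas we need bounds that hold for all graphs up to exponential size.

**Outline.** Section 2 defines the closure and states the results. Section 3 proves the local-to-global theorem and derives the lower bound. Section 4 constructs graphs that match it up to a polynomial. Section 5 treats column symmetries, periodic scheduling, and symmetric formulations.

## 2 Indexed Symmetry

We first fix notation. Let $[n]=\{1,\dots,n\}$, and let $\mathcal S_X$ and $\mathcal A_X$ be the symmetric and alternating groups on a finite set $X$. Groups act from the left. To *fix* a set means to fix each of its elements, and to *stabilize* it means to map it onto itself.

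Graphs have colored nodes and edges, and automorphisms preserve colors. Suppose the set $\Omega\neq\emptyset$ of variables is an invariant set of nodes. The graph *induces* the group of restrictions of its automorphisms to $\Omega$, and it *detects* every subgroup of that group. It is an SDG for a problem if the induced group consists of symmetries of the problem.

Let $\operatorname{sdg}(\Gamma)$ be the least number of nodes of a graph that induces exactly $\Gamma\le\mathcal S_\Omega$. We have

$$\operatorname{sdg}(\Gamma)\le|\Omega|+|\Gamma|. \tag{1}$$

Indeed, add a node for each $\gamma\in\Gamma$ and join it to $\gamma v$ by an edge of color $v$, for every $v\in\Omega$.

**Definition 1.** A group $\Gamma\le\mathcal S_\Omega$ has *type* $(s,k,r)$ if it acts on each of at most $s$ disjoint *index sets* $N_t$, with union $N$, such that:

1. the group induced on $N$ contains $\prod_t\mathcal A_{N_t}$;
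2. every variable $v$ has a set $I(v)\subseteq N$ of at most $k$ indices, and $I(\gamma v)=\gamma I(v)$ for all $\gamma\in\Gamma$;
3. at most $r$ variables have the same set of indices.

We can *delete* $N_t$ by removing its elements from all sets $I(v)$. This multiplies $r$ by at most $2^{|N_t|}$, and it leaves $r$ unchanged if no variable uses $N_t$. We always delete unused index sets and those with at most $k+2$ elements. For each remaining $N_t$, the sets $I(v)\cap N_t$ include all $j$-subsets for some $1\le j\le k$. Hence the action on $\Omega$ determines the action on $N$.

We will treat one index set at a time. For this we use a more general notion, with no bound on $r$.

**Definition 2.** An *indexing of arity $k$* of a permutation group $G$ on $V$ consists of an action of $G$ on $[n]$ that induces at least $\mathcal A_{[n]}$, and sets $I(v)\subseteq[n]$ of size at most $k$, such that for all $v\in V$:

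- **(I1)** $I(gv)=gI(v)$ for all $g\in G$;
- **(I2)** the stabilizer of $v$ induces every even permutation of $[n]$ that fixes $I(v)$.

For $A\subseteq[n]$, we write $V_A=\{v\in V: I(v)\subseteq A\}$.

If $\Gamma$ has type $(s,k,r)$ and $|N_t|>k+\max\{r,4\}$, then the sets $I(v)\cap N_t$ form an indexing. The same holds for the subgroup that fixes $N\setminus N_t$. Indeed, the stabilizer of $v$ induces a subgroup of index at most $r$ in $\mathcal A_{N_t\setminus I(v)}$, and there is no proper subgroup of such small index.

**The closure.** Let $\Gamma\le\mathcal S_\Omega$ have an indexing of arity $k$ in which some $I(v)$ is nonempty, and let $n\ge15k+2$. Its *closure* is

$$\overline\Gamma=\{f\in\mathcal S_\Omega : \text{for every } A\subseteq[n] \text{ with } |A|=6k,\ f \text{ agrees on } \Omega_A \text{ with some } \gamma_A\in\Gamma\}.$$

We call $\Gamma$ *closed* if $\Gamma=\overline\Gamma$. The *local group* $\Lambda$ is the group induced on $\Omega_{[6k]}$ by the elements of $\Gamma$ that fix $[6k]$.

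Let $\mathcal E$ be the set of restrictions of elements of $\Gamma$ to $\Omega_{[6k]}$. Then $\overline\Gamma=\{f:f\mathcal E=\mathcal E\}$, so $\overline\Gamma$ is a group. It also acts on the indices. The restriction of $\gamma_A$ to $\Omega_A$ determines its restriction to $A$, and $\gamma_A,\gamma_{A'}$ agree on $A\cap A'$ when $|A\cap A'|=6k-1$. Any two $6k$-sets containing a given index are connected by such exchanges that keep this index. Thus the restrictions $\gamma_A|_A$ form one permutation of $[n]$.

**Example 3.** Let $\Omega=\mathbb Z_p\times[n]$ with $p\ge2$ and $I(a,j)=\{j\}$. Let $\Gamma$ consist of the maps $(a,j)\mapsto(a+d_j,\sigma j)$ with $\sigma\in\mathcal S_{[n]}$ and $\sum_jd_j=0$. Six columns do not reveal the sum, so $\overline\Gamma$ allows all vectors $d$. If we require $d_1=\dots=d_n$ instead, the group is closed.

We can now state the main results.

**Theorem 4.** *Let $\Gamma\le\mathcal S_\Omega$ have an indexing of arity $k$ in which some $I(v)$ is nonempty, and let $n\ge\max\{25,15k+2\}$.*

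*(a) Every graph with at most $2^{n/4}$ nodes that detects $\Gamma$ also detects $\overline\Gamma$.*

*(b) We have $\operatorname{sdg}(\overline\Gamma)\le|\Omega|+n^{6k}(\operatorname{sdg}(\Lambda)+1)$ and $\operatorname{sdg}(\Lambda)\le\operatorname{sdg}(\Gamma)$.*

*(c) If $|\Omega|\le2^{n/4}$, one can decide in polynomial time, from generators and the indexing, whether $\Gamma$ is closed.*

**Theorem 5.** *For every type $(s,k,r)$ there is a constant $c$ with the following property. For every group $\Gamma$ of this type with $n=|N|\ge1$ indices, there is $\rho\in\{0,|N_1|,|N_2|,\dots\}$ such that*

$$2^{\rho/4}\le\operatorname{sdg}(\Gamma)\le c\,n^{6ks}\,2^{c\rho}.$$

*The number $\rho$ can be computed in polynomial time from generators and the sets $I(v)$. If $\rho=0$, a graph within the upper bound can be built in polynomial time. For $s=1$ and large $n$, we have $\rho=0$ if $\Gamma$ is closed and $\rho=n$ otherwise.*

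Our constructions rest on the following way of combining graphs.

**Lemma 6.** *Let a graph with $m$ nodes induce $\Delta$ on a set $W$. Let $\mathcal E$ be a set of injections $W\to\Omega$ that is a union of $q$ distinct cosets $e\Delta$. Then some graph with $|\Omega|+q(m+1)$ nodes induces $\{f\in\mathcal S_\Omega:f\mathcal E=\mathcal E\}$.*

*Proof.* Choose a representative $e$ of each coset. For each $e$, take a copy of the graph and one extra node adjacent to the whole copy. Join the copy of each $w\in W$ to $e(w)\in\Omega$. Give the extra nodes one new color and the nodes of $\Omega$ another. Every automorphism permutes the copies. A permutation $f$ of $\Omega$ extends to a map from the copy of $e$ onto the copy of $e'$ if and only if $fe\in e'\Delta$. ∎

We often use the following special case. Let $W=\Omega$, let $R\le\mathcal S_\Omega$, and let $R'\le R\cap\Delta$. With $\mathcal E=R\Delta$, we obtain a graph whose induced group $\Delta'$ satisfies

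$$R\le\Delta'\subseteq R\Delta,\qquad\text{with at most } |\Omega|+|R:R'|(m+1)\text{ nodes.} \tag{2}$$

*Proof of Theorem 4(b).* The restrictions of elements of $\Gamma$ to $\Omega_{[6k]}$ form at most $n^{6k}$ cosets of $\Lambda$, one for each image of $(1,\dots,6k)$. Lemma 6 gives the first bound. For the second, take a graph inducing $\Gamma$ and refine the color of each variable $v$ by $I(v)\cap[6k]$. Exactly those elements of $\Gamma$ that fix $[6k]$ preserve the new colors. ∎

## 3 Local Symmetry

This section proves Theorem 4(a) and (c). We use two known results. The first assigns indices to the auxiliary nodes of a graph, as in [3, 17].

**Theorem 7** (Jordan–Liebeck, cf. [7, Theorem 5.2A]). *Let $n\ge25$ and $1\le\ell\le n/4$. Every subgroup of $\mathcal A_{[n]}$ of index less than $\binom n\ell$ contains $\mathcal A_{[n]\setminus T}$ for some $T$ with $|T|<\ell$.*

If two such sets $T,T'$ work, then so does $T\cap T'$, because alternating groups on overlapping sets of size at least three generate the alternating group on the union. So there is a unique smallest $T$.

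**Theorem 8** (Babai [3, Theorem 1.3.1(a)]). *Let $G$ be a permutation group whose orbits have length at most $m$. Let $\varphi\colon G\to\mathcal A_T$ be a surjective homomorphism, where $|T|>\max\{8,2+\log_2m\}$. Call a point unaffected if its stabilizer maps onto $\mathcal A_T$. Then the subgroup fixing all unaffected points maps onto $\mathcal A_T$.*

From now on, we add the indices to $V$ as points, with $I(i)=\{i\}$. A *local lift on $S\subseteq[n]$* is an element of $G$ that fixes every $v$ with $I(v)\cap S=\emptyset$. We say that $G$ *has local lifts* if, whenever $|S|\ge5$, every element of $\mathcal A_S$ is induced by a local lift on $S$.

**Lemma 9.** *Let $G$ have an indexing of arity $k$ and orbits of length at most $m$. If $n-k>\max\{8,2+\log_2m\}$, then $G$ has local lifts.*

*Proof.* For $T\subseteq[n]$, let $G(T)$ be the preimage of $\mathcal A_T$ in $G$. Fix $S$ with $|S|\ge5$. Let $A\subseteq[n]\setminus S$ with $|A|\le k$, and put $T=[n]\setminus A$. By (I2), all points of $V_A$ are unaffected for $G(T)\to\mathcal A_T$. By Theorem 8, the subgroup $F_A$ of $G(S)$ that fixes $V_A$ maps onto $\mathcal A_S$. It is normal in $G(S)$, since $G(S)$ stabilizes $V_A$.

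If two normal subgroups map onto the perfect group $\mathcal A_S$, so does their commutator subgroup, and hence their intersection. Thus $\bigcap_AF_A$ maps onto $\mathcal A_S$. Its elements are local lifts on $S$. ∎

In Proposition 10 and Lemmas 11 and 12, we assume only that $G$ has local lifts, that (I1) holds, that $|I(v)|\le k$, and that $n\ge15k+2$. Let $\widetilde G$ be the group of permutations of $V$ that agree with some element of $G$ on each set $V_A$ with $|A|\le n-9k-2$. Note that $n-9k-2\ge6k$.

**Proposition 10** (local-to-global). *Let $W\supseteq[n]$ be a $G$-invariant subset of $V$ whose points have at most $k_0\le k$ indices. Let $f$ be a permutation of $W$ that agrees with some element of $G$ on each set $W_A$ with $|A|\le6k_0$. Then $f$ extends to an element of $\widetilde G$.*

The case $W=V$ already exhibits a gap: a permutation that looks like a symmetry on any $6k$ indices does so on any $n-9k-2$ indices.

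The proof needs two lemmas. Order the subsets of $[n]$ by

$$B'\prec B\iff\sum_{i\in B'}2^i<\sum_{i\in B}2^i.$$

The *layer* of $B$ is $V^B=\{v:I(v)=B\}$. Let $V_{\prec B}$ and $V_{\preceq B}$ be the unions of the layers of all $B'\prec B$ and all $B'\preceq B$, respectively. Put $\widehat B=B\cup[5|B|]$. Lemma 11 shows that the possible actions on $V^B$, given the earlier layers, can be read off inside $\widehat B$. Lemma 12 uses this to build permutations one layer at a time.

**Lemma 11.** *Let $|B|\le k$, and let $h\in G$ fix the indices in $\widehat B$. There are a set $D$ with $B\setminus[5|B|]\subseteq D\subseteq B$ and a permutation $h^*$ of $V_{\preceq B}$ with the following properties.*

*(a) The map $h^*$ fixes every $v$ with $D\not\subseteq I(v)$.*

*(b) Let $W$ be $G$-invariant, and suppose that $h$ fixes $W\cap V_{\widehat B}\cap V_{\prec B}$. Then $h^*$ fixes $W\cap V_{\prec B}$ and agrees with $h$ on $W\cap V^B$.*

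*(c) For every $U\supseteq\widehat B$ with $|U|\le n-4k-2$, some $h_U\in G$ fixes the indices in $U$, agrees with $h^*$ on $V_U\cap V_{\preceq B}$, and fixes every $v\in V_U$ with $D\not\subseteq I(v)$.*

*Proof.* Choose $p\in\{0,\dots,n\}$ maximizing $5|B\cap[p]|-p$, and let $D=B\setminus[p]=\{b_1<\dots<b_m\}$. Comparing $p$ with $0$ and with $b_j$ gives

$$p+5m\le5|B|\qquad\text{and}\qquad b_j-p\ge5j.$$

Hence at least $4j$ indices strictly between $p$ and $b_j$ lie outside $B$. Split the first $4m$ indices that exceed $p$ and lie outside $B$ into consecutive blocks $P_1,\dots,P_m$ of size four. All elements of $P_j$ are smaller than $b_j$, and $P=\bigcup_jP_j$ lies in $[p+5m]$. So the sets $S_j=P_j\cup\{b_j\}$ are disjoint subsets of $\widehat B\setminus[p]$.

Let $t_j$ be a local lift on $S_j$ of a $5$-cycle. Define

$$h_0=h,\qquad h_j=h_{j-1}\,t_j\,h_{j-1}^{-1}\,t_j^{-1}\quad(j=1,\dots,m).$$

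Each $h_j$ fixes the indices in $\widehat B$, and its restriction to $V_{\widehat B}$ depends on $h$ only through $h|_{V_{\widehat B}}$. By the definition of the order,

$$D\subseteq B'\preceq B\quad\Longrightarrow\quad B'=E\cup D\ \text{ with } E\subseteq[p] \text{ and } E\preceq B\setminus D. \tag{3}$$

Let $h^*$ agree with $h_m$ on the layers of these sets $B'$, and let it be the identity on the rest of $V_{\preceq B}$. Then (a) holds.

For (b), we restrict all layers to $W$. For $E\subseteq[p]$, let $\mathcal T_E$ be the family of sets $E\cup\{c_1,\dots,c_m\}$ with $c_i\in S_i$. These sets lie in $\widehat B$, and every $t_j$ permutes them.

If $E\prec B\setminus D$, all members of $\mathcal T_E$ precede $B$, because $c_i\le b_i$. Thus $h$ fixes their layers, and by induction so does every $h_j$. With (3), this shows that $h^*$ fixes $W\cap V_{\prec B}$.

Now let $E=B\setminus D$. We claim that $h_j$ agrees with $h$ on the layer of $B$, and that it fixes the layer of each member of $\mathcal T_E$ with $c_i\ne b_i$ for some $i>j$. For $j=0$ this holds because such members precede $B$. In the induction step, the second assertion follows since $t_j$ does not change $c_i$ for $i>j$. For the first, note that $t_j^{-1}B$ has $c_j\ne b_j$. So $h_{j-1}$ fixes its layer, and $t_jh_{j-1}^{-1}t_j^{-1}$ fixes the layer of $B$. This proves (b).

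For (c), choose $Q\subseteq[n]\setminus U$ with $|Q|=4m$. At least two indices lie outside $U\cup Q$. Hence some even permutation of $[n]\setminus\widehat B$ agrees with $h$ on $(U\cup Q)\setminus\widehat B$. Multiply $h$ from the left by the inverse of a local lift of this permutation. This leaves $h|_{V_{\widehat B}}$ and $h^*$ unchanged. Now $h$, and hence every $h_j$, fixes the indices in $U\cup Q$ and stabilizes each layer in $V_{U\cup Q}$.

We claim that $h_j$ moves a point $v\in V_{U\cup Q}$ only if $I(v)$ meets each of $S_1,\dots,S_j$. If $I(v)$ misses $S_j$, then $t_j$ fixes the layer of $v$, and so does the commutator $h_j$. For $i<j$, the points of $V_{U\cup Q}$ whose indices miss $S_i$ form a $t_j$-invariant set. By induction $h_{j-1}$ fixes this set, and therefore $h_j$ does too.

Let $u$ be a local lift on $P\cup Q$ of a product of $4m$ transpositions that exchanges $P$ and $Q$. If $m=0$, let $u=1$. Put $h_U=uh_mu^{-1}$. This element fixes the indices in $U$. If it moves $v\in V_U$, then $I(v)$ meets every set $uS_j\subseteq Q\cup\{b_j\}$, so $D\subseteq I(v)$. Finally, the sets in (3) miss $P\cup Q$. Hence $u$ fixes their layers, and $h_U=h_m=h^*$ there. ∎

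A *window* is a set $U$ with $[5k]\subseteq U\subseteq[n]$ and $|U|\le n-4k-2$. Let $\sigma\in\mathcal S_{[n]}$ and $X\subseteq V$. A map $f\colon X\to V$ is *$\sigma$-consistent* if every window $U$ has a *witness*, that is, an element of $G$ that agrees with $\sigma$ on $U$ and with $f$ on $X\cap V_U$.

**Lemma 12.** *Every $\sigma$-consistent map on a set $V_{\prec B}$ or $V_{\preceq B}$ extends to an element of $\widetilde G$ that induces $\sigma$.*

*Proof.* We show that a $\sigma$-consistent map $f$ on $V_{\prec B}$ extends to one on $V_{\preceq B}$. We may assume $V^B\ne\emptyset$, so $|B|\le k$. Let $g_0$ be a witness for the window $[5k]\cup B$, and let $f$ agree with $g_0$ on $V^B$.

Let $U$ be a window with witness $g$ for the old map. If $B\not\subseteq U$, then $g$ remains a witness. Otherwise, $h=g^{-1}g_0$ fixes the indices in $\widehat B$ and the set $V_{\widehat B}\cap V_{\prec B}$. By Lemma 11(b) with $W=V$ and Lemma 11(c), the element $h_U$ fixes $U$ and $V_U\cap V_{\prec B}$, and it agrees with $h$ on $V^B$. So $gh_U$ is a witness for the extended map.

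Repeating this step gives a $\sigma$-consistent map on $V$. Every set $A$ with $|A|\le n-9k-2$ lies in a window, and any two points lie in $V_A$ for such a set $A$. Hence the map is injective and belongs to $\widetilde G$. ∎

*Proof of Proposition 10.* The permutations satisfying the hypothesis form a group, which contains $\widetilde G|_W$. So we may multiply $f$ by elements of $\widetilde G|_W$. We do so until $f$ is the identity.

Windows omit at least two indices, so the empty map is $\sigma$-consistent for every $\sigma$. By Lemma 12, $\widetilde G$ induces $\mathcal S_{[n]}$. We may thus assume that $f$ fixes all indices.

Let $B$ be the first set such that $f$ moves a point of $W\cap V^B$. Then $|\widehat B|\le6k_0$, so some $h\in G$ agrees with $f$ on $W_{\widehat B}$. Take $D$ and $h^*$ from Lemma 11. The map $h^*$ is consistent for $\sigma=\mathrm{id}$. Indeed, a window $U\supseteq B$ has the witness $h_U$. Any other window does not contain $D$, so the identity is a witness by Lemma 11(a).

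Extend $h^*$ to $\tilde h\in\widetilde G$ by Lemma 12. By Lemma 11(b), $\tilde h^{-1}f$ fixes all indices and $W\cap V_{\preceq B}$. We continue with the later layers. ∎

*Proof of Theorem 4(a).* Let $Y$ be the graph. Let $G$ be the group of its automorphisms that restrict to elements of $\Gamma$. It acts on the disjoint union $V$ of $V(Y)$ and $[n]$, with orbits of length at most $2^{n/4}$. Put $k'=\lfloor(n-2)/15\rfloor\ge k$ and $\ell=k'+1$. Then $(n-1)/15\le\ell\le n/4$, and since $n\ge25$,

$$\binom n\ell\ge(n/\ell)^\ell\ge15^{(n-1)/15}>2^{n/4}.$$

For an auxiliary node $v$, the even permutations induced by its stabilizer form a subgroup of index at most $2^{n/4}$ in $\mathcal A_{[n]}$. Let $I(v)$ be the smallest set given by Theorem 7. Its uniqueness yields (I1), so $G$ has an indexing of arity $k'$. As $n-k'\ge14n/15>\max\{8,2+n/4\}$, Lemma 9 provides local lifts.

By Proposition 10 with $W=\Omega\cup[n]$, every $f\in\overline\Gamma$ extends to an element of $\widetilde G$. On any two nodes, this extension agrees with an automorphism of $Y$. Hence it preserves all colors, edges, and non-edges. ∎

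*Proof of Theorem 4(c).* Let $G=\Gamma$ and $V=\Omega\cup[n]$. Lemma 9 applies as above, and Proposition 10 gives $\overline\Gamma=\widetilde G$. For a nonempty layer $V^B$, consider the elements of $\Gamma$ that fix $\widehat B$ and $V_{\widehat B}\cap V_{\prec B}$. Let $M_B$ be the group they induce on $V^B$.

The elements of $\overline\Gamma$ that fix $[n]$ and $V_{\prec B}$ induce a subgroup of $M_B$, since $|\widehat B|\le6k$. The construction of $\tilde h$ in the proof of Proposition 10 shows that they induce all of $M_B$. Therefore

$$|\overline\Gamma|=n!\prod_B|M_B|.$$

There are at most $|V|$ factors. Pointwise stabilizers and group orders are computable in polynomial time [16], so we can compare this number with $|\Gamma|$. ∎

## 4 Graph Construction

It remains to construct graphs for groups that are not closed. A group of type $(s,k,r)$ can have order $2^{\Theta(n^k)}$, so (1) is too weak.

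**Proposition 13.** *For every fixed type, $\operatorname{sdg}(\Gamma)\le2^{O(n+1)}$, where $n=|N|$.*

We halve the index sets recursively, as in the simply exponential algorithms of [4]. The halves must overlap slightly, since a parity condition can couple them. The next lemma shows that a bounded overlap suffices.

Let $k\ge1$ and $V=\Omega\cup N$, with $I(i)=\{i\}$ for $i\in N$. The subgroup fixing $N\setminus N_t$ has orbits of length at most $r|N_t|^k$. After at most $s$ deletions of index sets of bounded size, we may therefore assume that $|N_t|\ge15k+2$ and that Lemma 9 applies to this subgroup, for every $t$. For $S\subseteq N$, define

$$L_S=\{h\in\Gamma: h\text{ fixes every }v\in V\text{ with }I(v)\cap S=\emptyset\}.$$

**Lemma 14.** *Let $|N_t\setminus S|\ge5k$, and let $T,J$ be disjoint subsets of $S\cap N_t$ with $|J|=4k+2$. Every $h\in L_S$ that stabilizes $T$ lies in $L_{T\cup J}\,L_{S\setminus T}$.*

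*Proof.* We apply Lemma 11 to the stabilizer $G$ of $S\setminus N_t$ and the sets $I(v)\cap N_t$. Let $W$ be the set of points whose indices miss $S\setminus N_t$. Number $N_t$ so that $C=N_t\setminus S$ comes first and $T$ comes next. We multiply $h$ from the left by elements of $L_{T\cup J}$ until it fixes $W_{C\cup T}$, which means that it lies in $L_{S\setminus T}$.

A local lift on $T\cup J$ makes $h$ fix the indices in $T$, where the parity is corrected inside $J$. Now let $B\subseteq C\cup T$ be the first set such that $h$ moves a point of $W\cap V^B$. Since $h\in L_S$, the set $B$ meets $T$. Moreover, $\widehat B$ and all sets preceding $B$ lie in $C\cup T$.

Apply Lemma 11 with $U=N_t\setminus J$. As $[5k]\subseteq C$, the set $D$ meets $T$. Hence $h_U\in L_{T\cup J}$. The element $h_U^{-1}h$ fixes the indices in $C\cup T$ and the set $W\cap V_{\preceq B}$. We continue with the later layers. ∎

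*Proof of Proposition 13.* We use induction on $k$, for all $s$ and $r$. For $k=0$ there are at most $r$ variables, and (1) applies. Let $k\ge1$.

A *link* for a subgroup $R\le\Gamma\times\Gamma$ is a graph with two invariant copies of $\Omega$ such that:

- every pair in $R$ is induced by an automorphism;
- if an automorphism induces $(a,b)$ with $a\in\Gamma$, then $b\in\Gamma$.

By (2), a link with $m$ nodes for $R'\le R$ yields a link for $R$ with at most $2|\Omega|+|R:R'|(m+1)$ nodes.

Let $Z$ consist of $5k$ indices from each index set. For $S\subseteq N\setminus Z$, we construct a link for

$$R_S=\{(a,ah):a\in\Gamma,\ aS=S,\ h\in L_S\}.$$

This is a group, because $L_S$ is normal in the stabilizer of $S$. Put $\mu=4k+2$.

*Small sets.* Suppose that $|S\cap N_t|\le3\mu$ for all $t$. The pairs in $R_S$ whose two components fix $S$ form a subgroup $R'$ of bounded index. Let $\Omega'=\{v\in\Omega:I(v)\cap S\ne\emptyset\}$. On two copies of $\Omega'$, the group $R'$ induces a group of type $(s,k-1,2^{|S|+1}r)$, with index sets $N_t\setminus S$. By induction, a graph with $2^{O(n+1)}$ nodes induces exactly this group.

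Add the two copies of $\Omega\setminus\Omega'$ in two new colors, and join the two copies of each such variable. Every pair in $R'$ is induced. Conversely, an induced pair $(a,b)$ agrees on $\Omega'$ with some $(a_0,a_0h)\in R'$, and $a=b$ outside $\Omega'$. Thus $b=ah$. We have a link for $R'$, and hence one of size $2^{O(n+1)}$ for $R_S$.

*Large sets.* Otherwise, choose $t$ maximizing $q=|S\cap N_t|$, so $q>3\mu$. Choose disjoint $T,J\subseteq S\cap N_t$ with $|T|=\lfloor q/2\rfloor$ and $|J|=\mu$. Both $T\cup J$ and $S\setminus T$ have at most $(1-\frac1{6s})|S|$ elements.

Take links for $R_{T\cup J}$ and $R_{S\setminus T}$ with disjoint colors and at most $m$ nodes each. Join each variable in the second copy of the first link to the same variable in the first copy of the second link. With respect to the two outer copies, the resulting graph satisfies the second condition for a link.

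Let $R'$ consist of the pairs in $R_S$ whose components both stabilize $T$ and $J$. Its index is at most $9^{|S|}$. For $(a,b)\in R'$, Lemma 14 gives $a^{-1}b=h_1h_2$ with $h_1\in L_{T\cup J}$ and $h_2\in L_{S\setminus T}$. The element $g=ah_1=bh_2^{-1}$ satisfies $(a,g)\in R_{T\cup J}$ and $(g,b)\in R_{S\setminus T}$. So the graph is a link for $R'$. We obtain a link for $R_S$ with at most

$$2|\Omega|+9^{|S|}(2m+1)\le4\cdot9^{|S|}m$$

nodes. Along each branch of the recursion, the sizes $|S|$ sum to at most $6sn$. Hence all links have $2^{O(n+1)}$ nodes.

Finally, take $S=N\setminus Z$ and give each variable of the first copy its own color. The group induced on the second copy lies between $L_S$ and $\Gamma$. Since $L_S$ is the subgroup fixing the boundedly many points $v$ with $I(v)\subseteq Z$, its index is polynomial in $n$. One more application of (2) gives a graph inducing $\Gamma$. ∎

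*Proof of Theorem 5.* We define $\rho$ recursively. If all index sets are smaller than a sufficiently large constant depending on the type, put $\rho=0$. Then $|\Omega|$ is bounded and (1) applies.

Otherwise, let $N_1$ be a largest index set. It defines an indexing, and $|\Omega|\le r(s|N_1|+1)^k\le2^{|N_1|/4}$. By Theorem 4(c), we can test whether $\Gamma$ is closed for this indexing.

If it is not closed, put $\rho=|N_1|$. Theorem 4(a) gives the lower bound. Proposition 13 gives the upper bound, since $n\le s\rho$.

If it is closed, Theorem 4(b) yields

$$\operatorname{sdg}(\Lambda)\le\operatorname{sdg}(\Gamma)\le|\Omega|+n^{6k}(\operatorname{sdg}(\Lambda)+1).$$

The local group $\Lambda$ has type $(s-1,k,2^{6k}r)$ with the remaining index sets. Put $\rho(\Gamma)=\rho(\Lambda)$. Both bounds follow by induction on $s$.

Generators of $\Lambda$ and the coset representatives for Lemma 6 are computable in polynomial time [16]. This proves the algorithmic claims. ∎

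## 5 Applications

We now apply the dichotomy to master problems. Throughout, the type is fixed, there is one index set, and $n$ is sufficiently large.

**Column Symmetries.** Let the variables form an $r\times n$ matrix, with the column as the only index. Column symmetries are common in practice [14] and are central in [11]. We write a symmetry as $(h_1,\dots,h_n;\sigma)$, where $h_j$ permutes the entries of column $j$ and $\sigma$ permutes the columns. Here the groups with small graphs can be listed.

**Corollary 15.** *Let $\Gamma$ induce at least $\mathcal A_{[n]}$ on the columns. Suppose that, after renumbering the entries within each column, there are groups $M\trianglelefteq H\le\mathcal S_{[r]}$ with*

$$\Gamma=\{(h_1,\dots,h_n;\sigma):\sigma\in\mathcal S_{[n]},\ h_j\in H,\ h_1M=\dots=h_nM\}.$$

*Then $\operatorname{sdg}(\Gamma)=n^{O(1)}$. In all other cases, $\operatorname{sdg}(\Gamma)=2^{\Theta(n)}$.*

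*Proof.* The displayed groups are defined by conditions on pairs of columns, so they are closed. By Theorem 5, it remains to show that every closed group $\Gamma$ has this form.

Let $\gamma\in\Gamma$ be a local lift on a set $S$ with $|S|\le5$, and let it stabilize $S'\subseteq S$. Its *truncation* agrees with $\gamma$ on the columns in $S'$ and fixes all other columns. On any six columns, the truncation agrees with a conjugate of $\gamma$: use a local lift on $[n]\setminus S'$ that moves $S\setminus S'$ away from them. So the truncation belongs to $\Gamma$.

Let $M$ be the group of elements that act only on column $1$. Truncating a local lift of $(1\,j)(a\,b)$ gives an element $s_j$ that exchanges columns $1$ and $j$ and fixes the others. The truncation of $s_j^2$ to column $1$ lies in $M$. After multiplying $s_j$ by an element of $M$, we thus have $s_j^2=1$. Renumber each column $j>1$ so that $s_j$ preserves rows. Then $\Gamma$ contains all row-preserving column permutations, and hence $M^n$.

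For $h=(h_1,\dots,h_n;\mathrm{id})\in\Gamma$, truncating $h^{-1}s_jhs_j$ to column $1$ shows that $h_1^{-1}h_j\in M$. The claim follows by taking $H$ to be the group of all first components $h_1$. ∎

**Periodic Scheduling.** Let $x_{aj}\in\{0,1\}$ indicate that leg $j$ of a round trip has duration $a$ modulo a period $p\ge2$. The master problem selects one duration per leg, and the subproblem checks that the durations sum to zero modulo $p$. This check is a linear program of size $O(np^2)$. It sends one unit of flow from $(0,0)$ to $(n,0)$ along arcs $(j-1,b)\to(j,b+a)$, with total flow $x_{aj}$ on the arcs labeled $(a,j)$.

The group $\Gamma$ of Example 3 consists of symmetries of this feasibility problem. The graph of the flow formulation detects the shifts with sum zero. Another graph of linear size detects the permutations of the legs. However, $\overline\Gamma$ contains the shift of a single leg, which is not a symmetry. By Theorem 4(a), every SDG that detects both kinds of symmetry has more than $2^{n/4}$ nodes.

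In the same way, the closure of $\mathcal A_{[n]}$ is $\mathcal S_{[n]}$, so the polynomial-size graphs asked about in [12] do not exist.

Giving up a small part of the group does not help. If the symmetry group $\Gamma$ of a problem is not closed and an SDG with $m$ nodes induces $\Delta\le\Gamma$, then (2) and Theorem 4(a) give

$$|\Omega|+|\Gamma:\Delta|\,(m+1)>2^{n/4}.$$

**Symmetric Formulations.** Instead of designing a graph, one may try to reformulate the subproblem so that its symmetries become visible. A MIP in variables $(x,y)$ is a *formulation* of $X\subseteq\{0,1\}^\Omega$ if its feasible set projects onto $X$. Its *size* is the number of variables and constraints. It is *$\Gamma$-symmetric* if every $\gamma\in\Gamma$ extends to a permutation of the variables and constraints that preserves coefficients, right-hand sides, and integrality conditions.

Lower bounds for symmetric linear and semidefinite formulations are known [8, 17]. With integer variables allowed, we obtain an exact criterion.

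**Corollary 16.** *Let $X$ have a formulation of size $m$. If $X$ is $\overline\Gamma$-invariant, then it has a $\Gamma$-symmetric formulation of size $m+n^{O(1)}$. Otherwise, every $\Gamma$-symmetric formulation has size more than $2^{n/4}$.*

*Proof.* Suppose a $\Gamma$-symmetric formulation has size at most $2^{n/4}$. Take its variable-constraint graph [15], with colors that separate $x$ from $y$. This graph detects $\Gamma$, and by Theorem 4(a) it detects $\overline\Gamma$. Hence $X$ is $\overline\Gamma$-invariant.

Conversely, let $X$ be $\overline\Gamma$-invariant. By Theorem 4(b) and (1), some graph $Y$ of polynomial size induces $\overline\Gamma$. Introduce binary variables $z_{uv}$ that describe an automorphism of $Y$ mapping $u$ to $v$. This takes assignment constraints, the equations $z_{uv}=0$ for nodes of different colors, and the inequalities $z_{uv}+z_{u'v'}\le1$ whenever $\{u,u'\}$ and $\{v,v'\}$ differ in adjacency or edge color.

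Add a copy $(x',y)$ of the given formulation and the constraints $|x_u-x'_v|\le1-z_{uv}$ for $u,v\in\Omega$. A vector $x$ is feasible exactly when an element of $\overline\Gamma$ maps it into $X$, that is, when $x\in X$. Every automorphism of $Y$ preserves this formulation by acting on $x$ and on the first subscript of $z$. ∎

## Conclusion

For groups of fixed type, Theorem 5 answers (Q1) and (Q2). With one index set, a group has a polynomial-size graph exactly when it is closed, and otherwise the smallest graph has size $2^{\Theta(n)}$. The test and the polynomial construction need only generators and the indices of the variables, so no graph has to be designed for the particular application.

We have not optimized the constants, and those in the upper bounds grow quickly with the type. The lower bound depends on the classification of finite simple groups through Theorem 8. Our results do not determine the graph size for groups without a large alternating or symmetric action, such as general solvable groups.

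## References

[1] G. Ahlbrandt and M. Ziegler. Quasi finitely axiomatizable totally categorical theories. *Annals of Pure and Applied Logic*, 30:63–82, 1986.

[2] A. Atserias, A. Dawar, and J. Ochremiak. On the power of symmetric linear programs. arXiv:1901.07825, 2019.

[3] L. Babai. Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2, 2016.

[4] L. Babai, W. M. Kantor, and E. M. Luks. Computational complexity and the classification of finite simple groups. In *Proc. FOCS*, pages 162–171, 1983.

[5] J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4:238–252, 1962.

[6] T. Church and J. S. Ellenberg. Homology of FI-modules. *Geometry & Topology*, 21:2373–2418, 2017.

[7] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[8] H. Fawzi, J. Saunderson, and P. A. Parrilo. Equivariant semidefinite lifts and sum-of-squares hierarchies. *SIAM Journal on Optimization*, 25:2212–2243, 2015.

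[9] R. M. Guralnick and M. W. Liebeck. Permutation representations of nonsplit extensions involving alternating groups. *Israel Journal of Mathematics*, 229:181–191, 2019.

[10] C. Hojny. Detecting and handling reflection symmetries in mixed-integer (nonlinear) programming and beyond. *Mathematical Programming Computation*, 18:31–78, 2026.

[11] C. Hojny and C. Roy. A framework for handling and exploiting symmetry in Benders decomposition. arXiv:2511.22251, 2025.

[12] L. Jaffke, M. de Oliveira Oliveira, and H. R. Tiwary. Compressing permutation groups into grammars and polytopes. A graph embedding approach. arXiv:2001.05583, 2020.

[13] M. W. Liebeck. On graphs whose full automorphism group is an alternating group or a finite classical group. *Proceedings of the London Mathematical Society*, 47:337–362, 1983.

[14] M. E. Pfetsch and T. Rehn. A computational comparison of symmetry handling methods for mixed integer programs. *Mathematical Programming Computation*, 11:37–93, 2019.

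[15] D. Salvagnin. *A dominance procedure for integer programming*. Master's thesis, University of Padova, 2005.

[16] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
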